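# Almost everywhere adaptation and average efficiency in peak estimation for spectral densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the smoothness of a spectral density is unknown, adaptive estimators of its peak frequency lose a logarithmic factor in the worst case. We show that this loss can be confined to a null set. We assume a cumulant condition and a positive spectral density with a Hölder continuous second derivative and a nondegenerate interior peak. A new bandwidth selector then keeps the mean squared error of the estimated peak within a constant factor of the best balance of variance and squared uniform bias. This holds for all sample sizes and for almost every value of the lag-one autocovariance, whatever the other autocovariances are. For Gaussian processes the resulting Hölder rates cannot be improved, and "almost every" cannot be replaced by "every." We also average the risk over a shrinking interval of values of the lag-one autocovariance. For Gaussian processes and Sobolev neighborhoods of integer order at least three, we find the exact local minimax constant of this average. A second estimator attains it for all orders at once.

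*Key words and phrases.* Bandwidth choice, cumulants, Hermite polynomials, oracle inequality, Pinsker constant, prevalence, stationary process.

## 1. Introduction

The dominant period of a stationary series is commonly estimated by maximizing an estimate of the spectral density $f$. Newton and Pagano (1983) studied lag window and autoregressive estimates for this purpose; see Kreiss, Maouris and Paparoditis (2025) for recent work on the latter. Müller and Prewitt (1992) treated the choice of bandwidth. They assumed $k+1$ continuous derivatives, with $k$ known, and fixed a kernel of order $k$. They proved that a plug-in bandwidth gives the same limit law as the best bandwidth, with asymptotic mean squared error of order $n^{-2k/(2k+3)}$.

Their work leaves two questions. Can this accuracy be reached without knowing $k$? And what is the best constant among all estimators, rather than among the bandwidths for one kernel?

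Later theory is discouraging on both counts. Adaptation at a fixed point costs a logarithmic factor [Lepski (1990), Brown and Low (1996)], and so does adaptation for the mode of a probability density [Klemelä (2005)]. Constants computed at a fixed function are not lower bounds, because superefficiency is possible everywhere [Brown, Low and Zhao (1997)].

A peak, however, is not a fixed point. Consider the *tilted* densities
$$f_a(\lambda)=f(\lambda)+a\cos\lambda .$$
Tilting changes only the lag-one autocovariance. It leaves the fine structure of $f$ in place and slides the peak across it. We use this to answer both questions, under the cumulant, positivity and regularity conditions of Section 2.

1. One automatic bandwidth satisfies an oracle inequality without a logarithmic factor, for every $f$, almost every $a$ and all $n$ (Theorem 2.1). The risk is the ordinary mean squared error at a fixed process. The rate $n^{-2k/(2k+3)}$ follows for all real $k>1$ simultaneously.
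2. For Gaussian processes this almost everywhere rate is optimal, and no estimator attains it everywhere for two different integers $k\ge2$ (Theorems 3.2 and 3.3).
3. For Gaussian processes and integers $k\ge2$, the risk averaged over a shrinking interval of tilts has an explicit local minimax constant. A second estimator attains it without knowing $k$ (Theorem 4.1).

The closest earlier idea is that of Cai and Low (2005), who showed that the logarithmic cost in curve estimation disappears when the loss is integrated over a large enough shrinking neighborhood. A bound on an integral for each $n$ does not give an almost everywhere bound for all $n$, and Theorem 2.1 needs a different method. Self-similarity conditions, as in Giné and Nickl (2010), also circumvent impossibility results, but they restrict the fine structure of $f$ at all scales. Our exceptional sets are null along one fixed direction, an instance of prevalence in the sense of Hunt, Sauer and Yorke (1992). Fraysse (2013) used prevalence to study rates under global losses.

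Our bandwidth selector combines Lepski's principle with the Hermite polynomial estimators of $L_p$ norms of Lepski, Nemirovski and Spokoiny (1999). Theorem 4.1 builds on Pinsker (1980) and on blockwise shrinkage [Efromovich and Pinsker (1984), Cai (1999)]; see Golubev (1993) for spectral densities under integrated loss.

Section 2 states the main result. Section 3 contains its consequences and converses, and Section 4 treats efficiency. The longer proofs are in Section 5. The tuning sequences are chosen for the proofs and take effect only in very large samples, so no claim is made about practical performance.

## 2. Main result

Let $X_t$ be a real, strictly stationary process with mean zero, autocovariances $c(m)$ and spectral density $f(\lambda)=(2\pi)^{-1}\sum c(m)e^{im\lambda}$. We observe $X_1,\dots,X_n$. The periodogram is
$$I(\lambda)=\frac1{2\pi}\sum_{|m|<n}\hat c(m)e^{im\lambda},\qquad \hat c(m)=\frac1n\sum_{t=1}^{n-|m|}X_tX_{t+|m|}.$$
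For $L\ge2$, let $\mathcal P(L)$ be the class of processes satisfying the following conditions.

**(C)** $\sum_{m_1,\dots,m_{r-1}}|\operatorname{cum}(X_0,X_{m_1},\dots,X_{m_{r-1}})|\le (Lr)^{Lr}$ for all $r\ge2$.

**(F1)** $f\ge1/L$, $f\in C^2$ and $|f''(\lambda)-f''(\mu)|\le L|\lambda-\mu|^{1/L}$.

**(F2)** For some $\theta\in[1/L,\pi-1/L]$, $f(\theta)-f(\lambda)\ge(\lambda-\theta)^2/L$ on $[0,\pi]$.

Condition (C) adds a growth bound in $r$ to the usual summability of cumulants. For suitable $L$ it holds for Gaussian processes with summable covariances. It also holds for linear processes with summable coefficients and i.i.d. innovations whose $r$th absolute moments are at most $r^{O(r)}$.

Call $f$ *regular* if it is positive, $f''$ is Hölder continuous, and $f$ has a unique maximizer $\theta$ on $[0,\pi]$, which is interior and satisfies $f''(\theta)<0$. Then (F1) and (F2) hold for some $L$, and (F2) holds with a common $L$ on a $C^2$ neighborhood of $f$.

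A *tilted family* is a measurable family $(P_a)_{a\in A}$ in $\mathcal P(L)$, where $A$ is an interval and $P_a$ has spectral density $f_a$. By the implicit function theorem its peak $\theta(a)$ satisfies
$$\theta'(a)=\frac{\sin\theta(a)}{f_a''(\theta(a))}. \tag{2.1}$$
Thus $a\mapsto\theta(a)$ is monotone and bi-Lipschitz, with constants depending only on $L$.

**The benchmark.** Let $\mathcal E_M(h)$ be the error of best uniform approximation of $h$ by trigonometric polynomials of degree at most $M$. Put
$$\Psi_n(f)=\min_{M\in\mathbb N,\ M\ge1}\Big\{\frac{M^3}{n}+\mathcal E_M(f')^2\Big\}.$$
This is the best balance of variance and squared uniform bias for estimating $f'$ from $M$ lags. It is unchanged by tilting.

**The estimator.** Throughout,
$$\ell=\log n,\qquad \Lambda=e^{\sqrt\ell},\qquad \|h\|_p^p=\frac1\pi\int_0^\pi|h|^p .$$
Note that $\Lambda=n^{o(1)}$ grows faster than every power of $\ell$. For an even function $\psi$, let $T_\psi$ multiply the $m$th Fourier coefficient by $\psi(m)$, and write
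$$\hat g_\psi=T_\psi I',\qquad g_\psi=T_\psi f',\qquad v_\psi=\frac2n\sum_{m\ge1}m^2\psi(m)^2. \tag{2.2}$$

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. This is a flat-top lag window in the sense of Politis and Romano (1995). Let $\hat f_j=T_{\chi(\cdot/2^j)}I$. Let $N$ be the largest integer with $2^N\le n^{1/5}/\Lambda$, and put $\bar f=\hat f_N$.

For $j\ge1$ define $\hat g_j,g_j,v_j$ by (2.2) with $\psi(m)=\chi(m/2^j)-\chi(m/2^{j-1})$. Then $\hat g_j=\hat f_j'-\hat f_{j-1}'$ and $v_j\asymp2^{3j}/n$.

Let $H_p(x;s)=E(x+i\sqrt s\,Z)^p$, with $Z$ standard normal, be the Hermite polynomial with variance $s$. Put
$$p_j=4\lceil\log(j+1)\rceil,\qquad t_j=e^{\sqrt j},\qquad y_j=\frac{\hat g_j}{\sqrt{v_j}},\qquad Q_j=\frac1\pi\int_0^\pi H_{p_j}\big(y_j(\lambda);\bar f(\lambda)^2\big)\,d\lambda .$$
Call level $j$ *significant* if
$$Q_j>1\quad\text{or}\quad\|y_j\|_\infty>t_j .$$
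Let $\hat\jmath$ be the largest significant level $j\le N$, or 0 if there is none. The estimator $\hat\theta$ is the smallest maximizer of $\hat f_{\hat\jmath}$ on $[0,\pi]$. If $N<1$, set $\hat\theta=\pi/2$.

Finally, with $0/0=0$, define
$$\Gamma_f(\lambda)=1\vee\sup_{j\ge1}\frac{|g_j(\lambda)|}{\|g_j\|_{p_j}} .$$

**Theorem 2.1.** *There is a constant $C$, depending only on $L$ and $\chi$, such that for every process in $\mathcal P(L)$ and every $n\ge2$,*
$$E(\hat\theta-\theta)^2\le C\min\{\Gamma_f(\theta),\Lambda\}^2\,\Psi_n(f). \tag{2.3}$$
*For every tilted family in $\mathcal P(L)$,*
$$\int_A\ \sup_{n\ge2}\ \frac{E_a(\hat\theta-\theta(a))^2}{\Psi_n(f)}\ da\le C. \tag{2.4}$$

The supremum in (2.4) is inside the integral, so it is finite for almost every $a$. At the exceptional tilts, (2.3) limits the loss to a factor $n^{o(1)}$.

The selector works as follows. Since $p_j$ grows like $\log j$, the sets on which $|g_j|$ greatly exceeds $\|g_j\|_{p_j}$ have summable measures. The $L_{p_j}$ norm of the normalized noise is then unbounded, and thresholding $\|y_j\|_{p_j}$ would bring this growth into the risk bound. The Hermite polynomial removes the contribution of the noise.

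## 3. Adaptation almost everywhere, but not everywhere

In this section all processes are Gaussian. For an estimator sequence $\vartheta$ and a regular density $f$, write $R_n(\vartheta,f)=E_f(\vartheta-\theta(f))^2$. This is continuous in $f$ for the uniform norm.

For real $k>1$, let $\mathcal H^k$ consist of the even periodic functions with $\mathcal E_M(f')=O(M^{-k})$. This is the Hölder–Zygmund class of order $k+1$. Its members have Hölder continuous second derivatives.

**Theorem 3.1.** *Let $f$ be even and periodic, with $f''$ Hölder continuous. Consider those $a$ for which $f_a$ is positive and attains its maximum in $(0,\pi)$. For almost every such $a$, the density $f_a$ is regular and $R_n(\hat\theta,f_a)=O(\Psi_n(f))$. In particular this risk is*

- *$O(n^{-2k/(2k+3)})$ if $f\in\mathcal H^k$, $k>1$;*
- *$o(n^{-2k/(2k+3)})$ if $f\in C^{k+1}$ for an integer $k\ge2$;*
- *$O((\log n)^3/n)$ if $f$ is analytic;*
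- *$O(1/n)$ if $f$ is a trigonometric polynomial.*

*Proof.* If $f_a$ has two maximizers in $[0,\pi]$, the convex function $a\mapsto\max f_a$ is not differentiable at $a$. This happens for at most countably many $a$. If an interior maximizer is degenerate, then $a$ is a critical value of the $C^1$ function $f'/\sin$. Such values form a null set by Sard's theorem.

The regular tilts form an open set, and each compact subinterval of it gives a tilted family. Apply (2.4). The listed bounds on $\Psi_n$ follow from the classical bounds on $\mathcal E_M$. □

The next two proofs use the Kullback–Leibler bound $K(P_f,P_g)\le Cn\|f-g\|_2^2$ of Lemma 5.6. They also use a fixed function $\varpi\in C_c^\infty(-2,2)$ with $\varpi'=1$ on $[-1,1]$. Perturbations defined on $[0,\pi]$ are extended evenly and periodically.

**Theorem 3.2.** *Let $k>1$. For every estimator sequence $\vartheta$ there are $f\in\mathcal H^k$ and $a_0>0$ such that $f_a$ is regular for $|a|\le a_0$ and, for almost every such $a$,*
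$$\limsup_n n^{2k/(2k+3)}R_n(\vartheta,f_a)>0 .$$

*Proof.* Take a smooth regular $f_0$ and independent symmetric signs $\epsilon_{jl}$. Let
$$f=f_0+\sum_{j\ge j_0}u_j,\qquad u_j(\lambda)=2^{-j(k+1)}\sum_l\epsilon_{jl}\,\varpi(2^j\lambda-l),$$
using only the terms supported in $(0,\pi)$. Since $\|u_j^{(r)}\|_\infty\le C_r2^{j(r-k-1)}$ for all $r$, Jackson's inequality gives $f\in\mathcal H^k$. If $j_0$ is large and $a_0$ small, then $f_a$ and all its partial sums satisfy (F1) and (F2) with one $L$.

Fix $a$. Let $\mathcal G_j$ be generated by the signs at levels below $j$, and let $x_j$ be the peak of the corresponding partial sum of $f_a$. By (F2), $|\theta(f_a)-x_j|\le C2^{-jk}=o(2^{-j})$.

Let $l$ be an integer nearest to $2^jx_j$. For large $j$, reversing $\epsilon_{jl}$ changes the derivative at $\theta(f_a)$ by $2^{1-jk}$, so it moves the peak by at least $c2^{-jk}$. At sample size $n_j=\lceil2^{j(2k+3)}\rceil$ the divergence between the two laws is bounded. By the two-point bound [Tsybakov (2009), Chapter 2], at least one of the two sign configurations belongs to the event
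$$B_j=\{R_{n_j}(\vartheta,f_a)\ge c'n_j^{-2k/(2k+3)}\},$$
where $c'>0$ does not depend on $j$.

The reversal is a measure-preserving involution that fixes $\mathcal G_j$. Hence $P(B_j\mid\mathcal G_j)\ge1/2$, and $P(\limsup B_j\mid\mathcal G_m)\ge1/2$ for every $m$. Lévy's zero–one law gives $P(\limsup B_j)=1$. Fubini's theorem now provides one choice of signs that works for almost every $a$. □

The null set in Theorem 3.1 cannot be removed. In the sense of category, the logarithmic loss is in fact typical. The proof combines Lepski's two-point argument with Baire's theorem.

**Theorem 3.3.** *Let $k\ge2$ be an integer and let $0<\eta_n\to0$. Suppose that, for some $\delta>0$, $R_n(\vartheta,f)=O(n^{-2k/(2k+3)-\delta})$ at every regular $f\in C^\infty$. Then*
$$\limsup_n\frac{R_n(\vartheta,f)}{\eta_n(\log n/n)^{2k/(2k+3)}}=\infty$$
*on a residual subset of the regular densities in $C^{k+1}$.*

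*Proof.* The regular densities form an open subset of the Banach space of even periodic $C^{k+1}$ functions. The subset on which the ratio is at most a given integer for all $n\ge2$ is relatively closed. It suffices to show that it has empty interior.

Otherwise it contains a ball about some smooth $f_0$, with peak $\theta_0$. Put $M=(n/\log n)^{1/(2k+3)}$. For small fixed $\eta>0$ and all large $n$, the ball contains
$$f_1=f_0+\eta M^{-k-1}\varpi(M(\cdot-\theta_0)).$$
The two peaks are at least $2\Delta$ apart, where $\Delta=c\eta M^{-k}$, and $K(P_{f_1},P_{f_0})\le C\eta^2\log n$.

By Markov's inequality, the event $B=\{|\vartheta-\theta_0|\ge\Delta\}$ satisfies $P_{f_1}(B)\to1$ and $P_{f_0}(B)=O(n^{-\delta})$. Therefore
$$K(P_{f_1},P_{f_0})\ge P_{f_1}(B)\log\frac1{P_{f_0}(B)}-\log2\ge(\delta-o(1))\log n .$$
For small $\eta$ this is a contradiction. □

## 4. Efficient choice of the lag window

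For exact constants, the shape of the lag window must also be learned from the data. We do this by shrinking narrow bands of lags, locally in frequency.

Fix $\varphi\in C_c^\infty(-1,1)$ with $\sum_{\nu\in\mathbb Z}\varphi(x-\nu)^2=1$. For $\nu\ge1$ put
$$M_\nu=\Lambda^2e^{\nu/\ell},\qquad \psi_\nu(m)=\varphi\big(\ell\log(|m|/M_\nu)\big),\qquad \psi_0=\Big(1-\sum_{\nu\ge1}\psi_\nu^2\Big)^{1/2}.$$
The index $\nu$ always refers to these bands. Thus $T_\nu=T_{\psi_\nu}$, and $\hat g_\nu,g_\nu,v_\nu$ are given by (2.2). Let $N'$ be the largest $\nu$ with $M_\nu\le n^{1/5}/\Lambda$.

Cut the line into *cells* at the multiples of $\pi/\lfloor M_\nu/\Lambda\rfloor$, and let $\langle h\rangle_\nu$ be the step function of cell averages of $h$. Define
$$\hat w_\nu=\Big(1-\big(1+\ell^{-1}\big)\frac{v_\nu\langle\bar f^2\rangle_\nu}{\langle\hat g_\nu^2\rangle_\nu}\Big)_+,\qquad \hat G=T_0^2I'+\sum_{\nu=1}^{N'}T_\nu(\hat w_\nu\hat g_\nu),$$
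with $\hat w_\nu=0$ where the denominator vanishes. Let $\tilde\theta$ be the smallest maximizer of $\int_0^\lambda\hat G$ on $[0,\pi]$.

Fix an integer $k\ge2$, a regular $f_0\in C^{k+1}$ with peak $\theta_0$, a number $\rho>0$ and an exponent $0<\alpha<1/(2k+3)$. By (2.1), the tilts $|a|\le n^{-\alpha}$ move the peak through an interval of length asymptotic to
$$\delta_n=2n^{-\alpha}\sin\theta_0/|f_0''(\theta_0)| .$$
The condition on $\alpha$ allows this length to exceed the optimal bandwidth by an arbitrarily small power of $n$. Consider the shrinking Sobolev neighborhood
$$\mathcal F_n=\Big\{f_0+u:\ u\text{ even and periodic},\ \int_0^\pi\big(u^2+(u^{(k+1)})^2\big)\le\rho\,\delta_n\Big\}$$
and the average risk
$$\bar R_n(\vartheta,f)=\frac{n^\alpha}2\int_{|a|\le n^{-\alpha}}E_a\big(\vartheta-\theta(f_a)\big)^2da .$$

**Theorem 4.1.** *With $k,f_0,\rho,\alpha$ as above, and for Gaussian processes,*
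$$\lim_n n^{2k/(2k+3)}\inf_\vartheta\sup_{f\in\mathcal F_n}\bar R_n(\vartheta,f)=\lim_n n^{2k/(2k+3)}\sup_{f\in\mathcal F_n}\bar R_n(\tilde\theta,f)=\mathcal V,$$
*where the infimum is over all estimators and*
$$\mathcal V=\frac{\{(2k+3)\rho\}^{3/(2k+3)}}{3f_0''(\theta_0)^2}\left(\frac{2k\,f_0(\theta_0)^2}{k+3}\right)^{2k/(2k+3)}. \tag{4.1}$$
*The upper bound for $\tilde\theta$ also holds uniformly over non-Gaussian families with these spectral densities that satisfy (C) with a fixed $L$.*

The estimator $\tilde\theta$ uses none of $k,f_0,\rho,\alpha$.

Formula (4.1) has the form of equation (3.6) of Müller and Prewitt (1992), with $\rho$ in place of $f^{(k+1)}(\theta)^2$. Their kernel factor has infimum zero unless a side condition is imposed, such as the restriction on sign changes of Granovsky and Müller (1991). No such condition is needed here. The constant (4.1) corresponds to the lag window $(1-|x|^k)_+$ of Parzen (1957). For $k=2$, their formula with the kernel $\frac{15}{16}(1-x^2)^2$ is about 1.35 times (4.1).

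## 5. Auxiliary results and proofs

In Lemmas 5.1–5.5 the process belongs to $\mathcal P(L)$, and all bounds are uniform over this class. We write $[Z]_q=(E|Z|^q)^{1/q}$. Conditions (C) and (F1) imply
$$\|f\|_\infty+\|f''\|_\infty+\sum|m||c(m)|\le C,\qquad \mathcal E_M(f'')+M\mathcal E_M(f')\le CM^{-1/L}.$$

**Lemma 5.1.** *Let $Z_1,\dots,Z_r$, $r\ge2$, be quadratic forms in $X_1,\dots,X_n$. Suppose the coefficient of $X_sX_t$ in each is at most $B/n$ in modulus and vanishes for $|s-t|>3M$, where $M\ge1$. Then*
$$|\operatorname{cum}(Z_1,\dots,Z_r)|\le r^{Cr}B^r(M/n)^{r-1}. \tag{5.1}$$
*If $|\psi|\le1$, $\psi(m)=0$ for $|m|>3M$ and $M\le n^{1/5}$, then for $r=0,1,2$ and $q\ge2$,*
$$\big[\|T_\psi(I-f)^{(r)}\|_\infty\big]_q\le q^CM^{1/q}M^{r+1/2}n^{-1/2}. \tag{5.2}$$
*At a fixed frequency the factor $M^{1/q}$ can be omitted. Moreover, $\|T_\psi(EI-f)^{(r)}\|_\infty\le CM^r/n$.*

*Proof.* Expand the cumulant over the indecomposable partitions of an $r\times2$ table [Brillinger (1981), Theorem 2.3.2]. There are at most $(2r)^{2r}$ of them. Those that contribute have no singletons, and hence have at most $r$ blocks.

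The rows connect the blocks. Choose a spanning tree and sum over the time indices, starting from the leaves. A block of size $d$ other than the root has one index within $3M$ of an index of its parent, so it contributes at most $7M(Ld)^{Ld}$. The root contributes at most $n(Ld)^{Ld}$. This proves (5.1).

The moment–cumulant formula gives $[Z_1-EZ_1]_q\le q^CB(M/n)^{1/2}$ for $M\le n$. Apply this with $B=CM^r$. The bound on the mean follows from $E\hat c(m)=(1-|m|/n)_+c(m)$. For the supremum, use Nikolskii's inequality $\|h\|_\infty\le CM^{1/q}\|h\|_q$ for even or odd trigonometric polynomials of degree at most $3M$. □

Taking $q\asymp\ell$ in (5.2), we obtain deterministic $\eta_n\to0$ such that, with probability $1-O(n^{-4})$,
$$\|\bar f-f\|_\infty\le n^{-1/5},\qquad \|\bar f'-f'\|_\infty+\|\bar f''-f''\|_\infty\le\eta_n. \tag{5.3}$$

**Lemma 5.2.** *Let $(\beta_m)$ be a real sequence supported in $[1,3n^{1/5}]$, with total variation $B$. Put $Z(\lambda)=\pi^{-1}\sum\beta_m\hat c(m)\sin m\lambda$. Then*
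$$n\operatorname{cov}(Z(\lambda),Z(\mu))=2f(\mu)^2\sum_m\beta_m^2\{\cos m(\lambda-\mu)-\cos m(\lambda+\mu)\}+O(B^2),$$
*and $|\sum\beta_m^2\cos mx|\le CB^2/|\sin(x/2)|$.*

*Proof.* We have
$$n\operatorname{cov}(\hat c(m),\hat c(m'))=\sum_t\omega_t\{c(t)c(t+m'-m)+c(t+m')c(t-m)+\operatorname{cum}(X_0,X_m,X_t,X_{t+m'})\},$$
where $0\le\omega_t\le1$ and $1-\omega_t\le(|t|+m+m')/n$.

Let $\gamma=c*c$, so that $\sum|d||\gamma(d)|\le C$. The display equals $\gamma(m-m')$ plus an error whose absolute sum over $1\le m,m'\le3n^{1/5}$ is bounded. Indeed, the terms $\gamma(m+m')$ and the fourth cumulants are summable, and replacing $\omega_t$ by 1 in the covariance products costs $O(n^{2/5}/n)$ in total.

Replacing $\beta_{m+d}$ by $\beta_m$ in $\sum_{m,d}\beta_m\beta_{m+d}\gamma(d)\sin m\lambda\,\sin(m+d)\mu$ costs $O(B^2)$. Now use
$$\sum_d\gamma(d)\sin(m+d)\mu=(2\pi f(\mu))^2\sin m\mu .$$
The last assertion follows by summation by parts. □

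Call $\psi$ a *band of scale $M$ and resolution $b$*, where $1\le b\le M\le n^{1/5}$, if it is as in Lemma 5.1, the sequence $m\psi(m)$ has total variation at most $CM$, and $v_\psi\ge M^3/(Cbn)$. The bands of Section 2 have $M=2^j$ and $b=1$. Those of Section 4 have $M=M_\nu$ and $b=\ell$.

**Lemma 5.3.** *For such a band put $\xi=(\hat g_\psi-E\hat g_\psi)/\sqrt{v_\psi}$ and $s(\lambda)=\operatorname{var}\xi(\lambda)$. Let $\operatorname{av}$ denote the average over a subinterval of $[0,\pi]$ of length $d/M$, where $d\ge1$. Then $s\le C$ and $\operatorname{av}|s-f^2|\le C(b/d)^{1/2}$. If $h$ is deterministic with $\operatorname{av}h^2\le1$, then for $r\ge1$ and even $q\ge2$,*
$$E\{\operatorname{av}(hH_r(\xi;s))\}^q\le(qrb)^{Cqr}d^{-q/(4r)}. \tag{5.4}$$

*Proof.* For $\lambda,\mu\in[0,\pi]$, Lemma 5.2 gives
$$|\operatorname{cov}(\xi(\lambda),\xi(\mu))|\le C\min\Big\{1,\frac b{M|\lambda-\mu|}\Big\},\qquad |s(\lambda)-f(\lambda)^2|\le C\min\Big\{1,\frac b{M\sin\lambda}\Big\}.$$
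Since $\min(1,x)\le\sqrt x$, the assertions about $s$ follow. Schur's test likewise gives
$$\operatorname{av}_\lambda\operatorname{av}_\mu|h(\lambda)h(\mu)\operatorname{cov}(\xi(\lambda),\xi(\mu))|\le C(b/d)^{1/2}. \tag{5.5}$$
By (5.1), a joint cumulant of $e\ge3$ values of $\xi$ has modulus at most
$$e^{Ce}b^{e/2}(M/n)^{e/2-1}\le e^{Ce}b^{e/2}M^{-e/2}. \tag{5.6}$$

The expectation $E\prod_{l=1}^qH_r(\xi(\lambda_l);s(\lambda_l))$ is a sum of products of cumulants. The sum runs over the partitions of a $q\times r$ table that have no singletons and no two-element block within a row. This follows by comparing coefficients in the formal series $E\prod_l\exp\{x_l\xi(\lambda_l)-x_l^2s(\lambda_l)/2\}$.

Fix such a partition, and let $e$ be the number of entries in blocks of size at least three. The two-element blocks define a graph on the rows. It has maximal degree at most $r$ and at least $q-e$ nonisolated vertices. Each of these vertices is adjacent to a vertex of any maximal matching, so there is a matching with at least $(q-e)_+/(2r)$ edges.

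Bound the large blocks by (5.6) and the covariances outside the matching by $C$. Then average, using (5.5) for each matched pair and $\operatorname{av}|h|\le1$ for the other rows. The contribution of the partition is at most
$$(qrb)^{Cqr}M^{-e/2}d^{-(q-e)_+/(4r)} .$$
Since $d\le\pi M$ and there are at most $(qr)^{qr}$ partitions, (5.4) follows. □

Put $z_j=g_j/\sqrt{v_j}$ and $\zeta_j=\|y_j-z_j\|_\infty$.

**Lemma 5.4.** *For $1\le j\le N$ we have $[\zeta_j]_4\le Cj^C$. There is an event $\Omega_j$ with $P(\Omega_j^c)\le C2^{-20j}$ on which the following hold.*

(i) *If $\|z_j\|_\infty\le1/2$, then $j$ is not significant.*

(ii) *If $j$ is not significant, then $\|z_j\|_{p_j}\le2$.*

*Proof.* Put $q=4j$ and $p=p_j$. By (5.2), $[\zeta_j]_q\le Cj^C$. For bounded $j$ we may take $\Omega_j$ empty, so assume that $j$ is large. Markov's inequality then gives $P(\zeta_j>t_j/2)\le2^{-20j}$.

If $\|z_j\|_\infty>2t_j$, take $\Omega_j=\{\zeta_j\le t_j/2\}$. On this event $j$ is significant, and both assertions hold.

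Suppose instead that $\|z_j\|_\infty\le2t_j$. Apply (5.4) on $[0,\pi]$ with $h=(z_j/2t_j)^{p-r}$, $1\le r\le p$. Since $p=O(\log j)$,
$$P\big(|\operatorname{av}(hH_r(\xi;s))|>2^{-j/(8p)}\big)\le\{(4jp)^{Cp}2^{-j/(8p)}\}^{4j}\le2^{-21j}.$$
Let $\Omega_j$ be the event that none of these $p$ deviations occurs, that $\zeta_j\le t_j/2$, and that (5.3) holds. Its probability is as claimed, because $n^{-4}\le2^{-20j}$.

The identity $H_p(z+\xi;s)=\sum_r\binom prz^{p-r}H_r(\xi;s)$ shows that on $\Omega_j$
$$\big|\operatorname{av}H_p(z_j+\xi;s)-\|z_j\|_p^p\big|\le(1+2t_j)^p2^{-j/(8p)}.$$
This tends to zero as $j\to\infty$, because $p\log t_j=O(\sqrt j\log j)$.

Next, $\|y_j-z_j-\xi\|_\infty\le Cn^{-1/2}$ and $\operatorname{av}|\bar f^2-s|\le C2^{-j/2}$. On the relevant range the partial derivatives of $H_p$ are bounded by $(Cpt_j)^p=2^{o(j)}$. Hence for large $j$,
$$\big|Q_j-\|z_j\|_p^p\big|\le1/2\quad\text{on }\Omega_j .$$
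Together with $\zeta_j\le t_j/2$, this gives (i) and (ii). □

**Lemma 5.5.** *Suppose $\|G-f'\|_\infty+\|G'-f''\|_\infty\le\eta$, and let $x$ maximize $\int_0^\lambda G$ on $[0,\pi]$. Then $|x-\theta|=(1+o(1))|G(\theta)/f''(\theta)|$ as $\eta\to0$.*

*Proof.* By (F2), $(x-\theta)^2/L\le f(\theta)-f(x)\le\eta|x-\theta|$. So $x$ is interior for small $\eta$, and $G(x)=0$. Apply the mean value theorem and (F1). □

**Proof of Theorem 2.1.** Since $\Psi_n\ge1/n$, we may assume that $n$ is large. Levels above $\hat\jmath$ are not significant, and $t_N\le\Lambda$. Bernstein's inequality therefore gives
$$\|\hat f_{\hat\jmath}'-\bar f'\|_\infty+\|\hat f_{\hat\jmath}''-\bar f''\|_\infty\le C\sum_{j\le N}2^jt_j\sqrt{v_j}\le C\Lambda^{-3/2}.$$
By (5.3) and Lemma 5.5,
$$E(\hat\theta-\theta)^2\le CE\hat f_{\hat\jmath}'(\theta)^2+Cn^{-4}.$$

Let $M$ attain the minimum in $\Psi=\Psi_n(f)$. Let $j^*$ be the least integer with $2^{3j^*}\ge Kn\Psi$, where $K\ge8$ is a constant. Then $2^{j^*}\ge M$ and $v_{j^*}\le CK\Psi$. Also $j^*\le N$ for large $n$, since (F1) gives $n\Psi\le Cn^{3/(5+2/L)}$.

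For $j>j^*$, the $j$th band annihilates trigonometric polynomials of degree $M$, and its kernel has bounded $L_1$ norm. Thus $\|g_j\|_\infty\le C\mathcal E_M(f')\le C\sqrt\Psi$. Fix $K$ so large that $\|z_j\|_\infty\le1/2$ for all $j>j^*$. Now write
$$\hat f_{\hat\jmath}'(\theta)=\hat f_{j^*}'(\theta)+\sum_{j^*<j\le N}\hat g_j(\theta)1\{\hat\jmath\ge j\}-\sum_{1\le j\le j^*}\hat g_j(\theta)1\{\hat\jmath<j\}.$$
We bound the three terms in $L_2(P)$.

Since $f'(\theta)=0$, Lemma 5.1 bounds the first term by $C(\sqrt{v_{j^*}}+\mathcal E_M(f'))\le C\sqrt\Psi$.

For $j>j^*$, Lemma 5.4(i) gives $P(\hat\jmath\ge j)\le C2^{-20j}$, and Lemma 5.1 gives $[\hat g_j(\theta)]_4\le C\sqrt{v_j}$. The second term is therefore at most $C\sum_j2^{-5j}\sqrt{v_j}\le Cn^{-1/2}$.

In the third term, $\hat\jmath<j$ implies that $j$ is not significant. By Lemma 5.4(ii),
$$\|z_j\|_{p_j}1\{\hat\jmath<j\}\le2+(t_j+\zeta_j)1_{\Omega_j^c},$$
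and the right side is bounded in $L_2(P)$. Moreover,
$$|\hat g_j(\theta)|\le\sqrt{v_j}\,\big\{|y_j(\theta)-z_j(\theta)|+\Gamma_f(\theta)\|z_j\|_{p_j}\big\},\qquad [y_j(\theta)-z_j(\theta)]_2\le C.$$
Summing a geometric series bounds the third term by $C\Gamma_f(\theta)\sqrt\Psi$. It is also at most $\sum_{j\le j^*}t_j\sqrt{v_j}\le C\Lambda\sqrt\Psi$. This proves (2.3).

All bands with $j\ge1$ vanish at lag one, so $\Gamma_{f_a}$ does not depend on $a$. For $x\ge e$, Markov's inequality gives
$$\operatorname{Leb}\{\lambda\in[0,\pi]:\Gamma_f(\lambda)>x\}\le\pi\sum_jx^{-p_j}\le\pi(e/x)^4\sum_j(j+1)^{-4}.$$
Thus $\int_0^\pi\Gamma_f^2\le C$. The change of variables (2.1) now yields (2.4). □

**Lemma 5.6.** *Consider $n$ observations of a centered Gaussian process. If $f,g\ge1/L$, then $K(P_f,P_g)\le Cn\|f-g\|_2^2$. If in addition $f$ ranges over a bounded set in $C^1$, the Fisher information at $f$ in an even direction $h$ is at most*
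$$(1+o(1))\frac n{2\pi}\int_0^\pi\frac{h^2}{f^2},$$
*uniformly in $f$ and $h$.*

*Proof.* Let $\tau(h)$ be the $n\times n$ Toeplitz matrix with symbol $h$, normalized so that $\tau(1)$ is the identity. The sum of the two divergences is
$$\tfrac12\operatorname{tr}\{\tau(f)^{-1}\tau(f-g)\tau(g)^{-1}\tau(f-g)\}\le\tfrac12L^2n\|f-g\|_2^2 .$$

The block matrix with rows $(\tau(f),\tau(h))$ and $(\tau(h),\tau(h^2/f))$ is nonnegative definite. Hence $\tau(h)\tau(f)^{-1}\tau(h)\le\tau(h^2/f)$, and in particular $\tau(f)^{-1}\le\tau(1/f)$. The information is therefore at most
$$\tfrac12\operatorname{tr}\{\tau(1/f)\tau(h^2/f)\}=\frac n{4\pi}\int_{-\pi}^\pi F_n(1/f)\,\frac{h^2}f .$$
Here $F_n(1/f)$ is the Fejér mean of $1/f$, which converges uniformly to $1/f$. □

For the proof of Theorem 4.1, put $r_n=n^{-k/(2k+3)}$ and $\sigma^2=2\pi f_0(\theta_0)^2/n$. Define $M\asymp n^{1/(2k+3)}$ by
$$\frac{\sigma^2M^{2k+3}}\pi\cdot\frac k{(k+3)(2k+3)}=\rho. \tag{5.7}$$
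Direct calculation gives
$$f_0''(\theta_0)^2\,\mathcal V\,r_n^2=\frac{\sigma^2M^3}\pi\int_0^1x^2(1-x^k)\,dx=\frac\rho{M^{2k}}+\frac{\sigma^2M^3}\pi\int_0^1x^2(1-x^k)^2dx. \tag{5.8}$$

**Proof of Theorem 4.1: upper bound.** All estimates are uniform in $f\in\mathcal F_n$ and $|a|\le n^{-\alpha}$. By Sobolev's inequality $f_a\to f_0$ in $C^{5/2}$, so the processes eventually lie in one class $\mathcal P(L)$. The peaks $\theta=\theta(f_a)$ fill an interval $J$ that shrinks to $\theta_0$. By (2.1), $|J|\sim\delta_n$, and averages over $a$ and over $\theta\in J$ agree up to a factor $1+o(1)$.

*Step 1: deterministic weights.* Put $S_\nu=\langle g_\nu^2\rangle_\nu$ and $V_\nu=v_\nu\langle f^2\rangle_\nu$. For $1\le\nu\le N'$ let
$$w_\nu=\Big(1-\frac{(1+\ell^{-1})V_\nu}{S_\nu+V_\nu}\Big)_+,\qquad m_\nu=\frac{S_\nu V_\nu}{S_\nu+V_\nu}.$$
For $\nu>N'$ let $w_\nu=\hat w_\nu=0$ and $m_\nu=S_\nu$. Write $u_\nu=1-w_\nu$, $\hat u_\nu=1-\hat w_\nu$ and $e_\nu=\hat g_\nu-g_\nu$. The functions $g_\nu,w_\nu,m_\nu$ do not depend on $a$, and
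$$u_\nu^2S_\nu+w_\nu^2V_\nu\le(1+\ell^{-1})^2m_\nu. \tag{5.9}$$

Let $\varepsilon=\Lambda^{-1/16}$. Apply (5.2), (5.3), and Lemma 5.3 on each cell, with $q\asymp\ell$ and $d\asymp\Lambda$. In Lemma 5.3 take $(r,h)=(2,1)$ and, where $S_\nu>0$, $(r,h)=(1,g_\nu/\sqrt{S_\nu})$. We obtain an event $\Omega$ of probability $1-O(n^{-2})$ on which, for all $1\le\nu\le N'$,
$$\|e_\nu\|_\infty\le\ell^C\sqrt{v_\nu},\qquad \langle\hat g_\nu^2\rangle_\nu=(S_\nu+V_\nu)(1+O(\varepsilon)),\qquad v_\nu\langle\bar f^2\rangle_\nu=V_\nu(1+O(\varepsilon)).$$
We may also require that $T_0^2(I-f_a)'$ and its derivative be at most $n^{-1/2+o(1)}$ in modulus on $\Omega$.

On $\Omega$ we have $|\hat u_\nu-u_\nu|\le C\varepsilon u_\nu$. Both $\hat w_\nu$ and $w_\nu$ vanish on a cell unless $S_\nu\ge V_\nu/(2\ell)$ there, in which case $v_\nu\le C\ell m_\nu$.

*Step 2: localization.* For $\nu\ge1$, $T_\nu$ is convolution on the line with the inverse Fourier transform $k_\nu$ of $\psi_\nu$. With $\mu_\nu=M_\nu/\ell$, integration by parts gives
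$$|k_\nu(x)|\le C_R\,\mu_\nu(1+\mu_\nu|x|)^{-R}\qquad\text{for every }R. \tag{5.10}$$
Consequently $\|T_\nu h\|_\infty^2\le C\Lambda\|\langle h^2\rangle_\nu\|_\infty$. On $\Omega$, for $1\le\nu\le N'$, it follows that
$$\|T_\nu(\hat w_\nu\hat g_\nu-g_\nu)\|_\infty^2\le\ell^C\Lambda v_\nu. \tag{5.11}$$

Now $f_a'=T_0^2f_a'+\sum_{\nu\ge1}T_\nu g_\nu$. The terms with $\nu>N'$ have total $C^1$ norm at most $C\sum_{\nu>N'}M_\nu^{-1/L}\to0$. Since $N'\le\ell^2$, (5.11) and Bernstein's inequality show that $\hat G-f_a'\to0$ in $C^1$ on $\Omega$. Lemma 5.5 gives
$$|f_0''(\theta_0)|\,|\tilde\theta-\theta|=(1+o(1))|\hat G(\theta)|\quad\text{on }\Omega. \tag{5.12}$$

Choose $\alpha<\alpha'<\gamma<1/(2k+3)$. By (5.11), the bands with $M_\nu\le n^\gamma$, together with the band $\nu=0$, contribute at most $n^{(3\gamma-1)/2+o(1)}=o(r_n)$ to $\hat G-f_a'$. From now on, sums run over the remaining bands.

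Let $U_\nu$ be the union of the cells that come within $n^{-\alpha'}$ of $J$. Then $|U_\nu|\sim\delta_n$ uniformly in $\nu$. By (5.10) with large $R$, restricting the convolutions to $U_\nu$ changes their sum at $\theta\in J$ by $O(1/n)$.

*Step 3: linearization.* Put
$$B=\sum_\nu k_\nu*(u_\nu g_\nu1_{U_\nu}),\qquad Y(\theta)=\sum_\nu w_\nu(\theta)\,T_\nu(\hat g_\nu-E\hat g_\nu)(\theta).$$
Use $f_a'(\theta)=0$ and $\hat w_\nu\hat g_\nu-g_\nu=\hat w_\nu e_\nu-\hat u_\nu g_\nu$. Up to $o(r_n)$, the difference $\hat G(\theta)-Y(\theta)+B(\theta)$ is, on $\Omega$, the sum over $\nu\le N'$ of
$$\int_{U_\nu}k_\nu(\theta-\lambda)\big\{(\hat w_\nu(\lambda)-w_\nu(\theta))e_\nu(\lambda)-(\hat u_\nu-u_\nu)(\lambda)g_\nu(\lambda)\big\}d\lambda .$$
By Step 1 and the Cauchy–Schwarz inequality, the square of this integral is at most $\ell^CD_\nu(\theta)$, where
$$D_\nu(\theta)=\int_{U_\nu}|k_\nu(\theta-\lambda)|\Big\{\varepsilon^2(u_\nu g_\nu)^2(\lambda)+\big(\varepsilon^2+1\{\lambda\not\sim\theta\}\big)\big(m_\nu(\lambda)+m_\nu(\theta)\big)\Big\}d\lambda .$$
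Here $\lambda\not\sim\theta$ means that the two points lie in different cells.

For a cell $\Delta$, (5.10) gives
$$\int_\Delta\int_{\Delta^c}|k_\nu(\theta-\lambda)|\,d\lambda\,d\theta\le C/\mu_\nu\le C\varepsilon^2|\Delta| .$$
Since $m_\nu$ and $u_\nu$ are constant on cells, this and (5.9) yield $\int_JD_\nu\le C\varepsilon^2\int_{U_\nu}m_\nu$. The factor $\varepsilon^2$ absorbs every power of $\ell$.

Since $\sum\psi_\nu^2\le1$, Plancherel's theorem gives
$$\int B^2\le\sum_\nu\int_{U_\nu}u_\nu^2g_\nu^2=\sum_\nu\int_{U_\nu}u_\nu^2S_\nu .$$

For $Y(\theta)$, apply Lemma 5.2 with $\beta_m=m\sum_\nu w_\nu(\theta)\psi_\nu(m)^2$. We have $\beta_m^2\le m^2\sum_\nu w_\nu^2\psi_\nu(m)^2$. The squared total variation of $\beta$ is at most $C\ell^2\sum w_\nu^2M_\nu^2=o(n\sum w_\nu^2v_\nu)$. Hence
$$E_aY(\theta)^2\le(1+o(1))\sum_\nu(w_\nu^2V_\nu)(\theta).$$

The variable $Y(\theta)$ is centered and $B$ is deterministic. Combining these bounds with (5.9), (5.12) and Minkowski's inequality, we obtain
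$$f_0''(\theta_0)^2\,\bar R_n(\tilde\theta,f)\le\frac{1+o(1)}{\delta_n}\sum_\nu\int_{U_\nu}m_\nu+o(r_n^2). \tag{5.13}$$

*Step 4: the constant.* For $\nu\le N'$, $m_\nu$ is the minimum over $w$ of $(1-w)^2S_\nu+w^2V_\nu$. For $\nu>N'$ we have $M_\nu>M$. So in all cases
$$m_\nu\le(M_\nu/M)^{2k}S_\nu+\big(1-(M_\nu/M)^k\big)_+^2V_\nu .$$
By a Riemann sum, the second terms contribute to (5.13) at most $1+o(1)$ times the last term of (5.8).

For the first terms, write $M_\nu^kg_\nu=\tilde k_\nu*h$, where $h=f^{(k+1)}-f_0^{(k+1)}(\theta_0)$ and $\tilde k_\nu$ has Fourier transform $\psi_\nu(\omega)(M_\nu/i\omega)^k$. These kernels satisfy (5.10), and the squared moduli of their transforms sum to at most $e^{2k/\ell}$.

Let $J^*$ be the $\delta_n$-neighborhood of $J$. The part of $h$ outside $J^*$ is negligible on the sets $U_\nu$, by (5.10) and $\int_{-\pi}^\pi|h|\le C$. Continuity of $f_0^{(k+1)}$ and the definition of $\mathcal F_n$ give $\int_{J^*}h^2\le(1+o(1))\rho\delta_n$. Therefore
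$$\sum_\nu M_\nu^{2k}\int_{U_\nu}S_\nu\le(1+o(1))\rho\,\delta_n .$$
Now (5.13) and (5.8) give $\bar R_n(\tilde\theta,f)\le(\mathcal V+o(1))r_n^2$. □

**Proof of Theorem 4.1: lower bound.** Let $J$ now be the interval swept out by the peaks of $f_0+a\cos$, $|a|\le n^{-\alpha}$. Fix a small $\eta>0$. Choose a smooth function $0\le\kappa\le1$ supported in $J$, equal to 1 on a subinterval $J'$ of length $(1-\eta)|J|$, and satisfying $\|\kappa^{(r)}\|_\infty\le C_r|J|^{-r}$.

Let $(\phi_l)$ list the functions $\sqrt{2/|J|}\cos\omega\lambda$ and $\sqrt{2/|J|}\sin\omega\lambda$ with
$$\omega\in(2\pi/|J|)\mathbb N\cap[\eta M,(1-\eta)M],$$
and let $\omega_l$ be the frequency of $\phi_l$. These functions are orthonormal on $J$. Their number is of order $M|J|$, which is a positive power of $n$. Put
$$u_t=\kappa\sum_lt_l\phi_l,\qquad t_l=s_l\epsilon_l,\qquad s_l^2=\sigma^2\{(M/\omega_l)^k-1\}.$$
The $\epsilon_l$ are independent with a common smooth, symmetric, compactly supported density. We choose it with variance at most $1-\eta$ and Fisher information at most $1+2\eta$.

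On the support of this prior, $\|u_t^{(r)}\|_\infty\le CM^{r-k-1/2}$. Since $k\ge2$, we have $\|u_t\|_{C^2}\to0$ and $\|u_t'\|_\infty=o(1/M)$. Leibniz's rule gives
$$\int_0^\pi\big(u_t^2+(u_t^{(k+1)})^2\big)\le(1+o(1))\sum_l\omega_l^{2k+2}t_l^2 .$$
By (5.7), the right side has mean at most $(1-\eta+o(1))\rho\delta_n$. Hoeffding's inequality shows that $f_0+u_t\notin\mathcal F_n$ with probability at most $e^{-cM|J|}$. The loss may be taken bounded, so it suffices to bound the Bayes risk from below.

Fix $a$ such that the peak $x$ of $f_0+a\cos$ lies in $J'$. Let $\theta_t$ be the peak of $f_0+u_t+a\cos$. It is a $C^1$ function of $t$, and $|\theta_t-x|=o(1/M)$. Put
$$b_l=(\sigma^{-2}+s_l^{-2})^{-1}=\sigma^2\{1-(\omega_l/M)^k\},\qquad c_l=b_l\phi_l'(x),\qquad h=\kappa\sum_lc_l\phi_l .$$
Pairing sines with cosines gives
$$Z:=h'(x)=\sum_l\frac{c_l^2}{b_l}=\frac1{|J|}\sum_lb_l\omega_l^2\sim\frac{\sigma^2M^3}\pi\int_\eta^{1-\eta}y^2(1-y^k)\,dy .$$
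Also $\|h''\|_\infty\le CMZ$, so $h'(\theta_t)=(1+o(1))Z$. By implicit differentiation, the derivative of $\theta_t$ in the direction $(c_l)$ is $(1+o(1))Z/|f_0''(\theta_0)|$, uniformly in $t$.

By Lemma 5.6, the information of the sample in this direction is at most $(1+o(1))\sigma^{-2}\sum c_l^2$. That of the prior is at most $(1+2\eta)\sum c_l^2/s_l^2$. Their sum is at most $(1+3\eta)Z$ for large $n$.

The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk below by the squared mean directional derivative divided by the total information. For every estimator, the Bayes risk at this $a$ is thus at least
$$\frac{(1+o(1))\,Z}{(1+3\eta)f_0''(\theta_0)^2}.$$
The proportion of tilts with $x\in J'$ tends to $1-\eta$. Average over $a$, let $n\to\infty$ and then $\eta\to0$, and use (5.8). □
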